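# On the Best Local Convergence Rate of Iterative Hard Thresholding over All Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu, Chunikhina and Raich found the local linear rate $\rho$ of unit-step iterative hard thresholding (IHTSVD) for matrix completion. They conjectured that, under uniform sampling, it tends to an explicit constant $\rho_\infty$. We show that no measurement design chosen independently of the unknown matrix improves on this constant. Our setting is the random orthogonal model, with rank proportional to the dimensions and a sampling rate bounded away from the degrees-of-freedom threshold and from one. For every sampling set, and more generally every orthonormal family of linear measurements, we prove that $\rho\ge\rho_\infty+cD^4-o(1)$ with high probability, where $D$ is the discrepancy of the design. A positive fraction of all error directions obey this bound up to any fixed tolerance. Gaussian measurements with a checkerboard variance profile show that both $\rho_\infty$ and the exponent $4$ are optimal among general measurements. For sampling sets, we prove that the large-scale rate averaged over the initial error equals $\rho_\infty$ if and only if the sets are quasirandom.

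## I. Introduction

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{n_1\times n_2}$, given its entries on a set $\Omega$ of $s$ positions. Write $n=n_1n_2$. The two basic parameters are the sampling rate and the normalized number of degrees of freedom,
$$\rho_s=\frac sn,\qquad d=\frac{(n_1+n_2-r)r}{n}.$$

One of the simplest algorithms for this problem is IHTSVD, which alternates between truncating the singular value decomposition and restoring the observed entries. Vu, Chunikhina and Raich [1] showed that its local rate is $\rho=1-\lambda_{\min}(H)$, for a matrix $H$ determined by $\Omega$ and the singular subspaces of $M$. From the limiting spectral distribution of $H$ under uniform sampling, they conjectured that $\rho$ tends to
$$\rho_\infty=1-\Big(\sqrt{(1-d)\rho_s}-\sqrt{d(1-\rho_s)}\Big)^2. \tag{1}$$

When the user chooses the observations, there is no obvious reason to accept this rate. One could observe full rows and columns, a block design, or linear combinations of entries. Since $H$ is a compression of a Kronecker product, its limiting spectrum does depend on this choice, and one might hope to exploit the product structure.

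We determine how much can be gained in this way for a random matrix of proportional rank and a design independent of that matrix. We make three contributions.

First, no design has a rate asymptotically below $\rho_\infty$. A design with discrepancy $D$ loses at least a constant multiple of $D^4$ (Theorem 1).

Second, we construct measurements that lose only $O(D^4)$. Hence the bound is sharp for general measurements, up to the constant in front of $D^4$ (Theorem 2).

Third, for the rate averaged over the initial error, the optimal sampling sets are exactly the quasirandom ones (Theorem 3). In particular, uniform sampling is optimal in this sense.

We do not prove that uniform sampling produces no outlying eigenvalues, which is the remaining content of the conjecture in [1] for this model.

## II. Preliminaries

### A. Notations

Vectorization identifies $\mathbb R^{n_1\times n_2}$ with $\mathbb R^n$, and $m=\min\{n_1,n_2\}$. For an $n\times n$ matrix $X$, we write $\|X\|$ for the spectral norm, and set $\tau[X]=\operatorname{tr}(X)/n$ and $\|X\|_\tau=\|X\|_F/\sqrt n$. Transposes of complex matrices are not conjugated. A scalar added to a matrix stands for a multiple of $I$.

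The algebras
$$\mathcal A_1=\{I_{n_2}\otimes F\},\qquad \mathcal A_2=\{F\otimes I_{n_1}\}$$
commute with each other. Let $E_{uv}$ be the matrix units of $\mathcal A_1$. The normalized partial trace is
$$\langle X\rangle_1=\frac1{n_1}\sum_{u,v}E_{uv}XE_{vu}\in\mathcal A_2 .$$
It is the average of $OXO^\top$ over orthogonal $O\in\mathcal A_1$. It therefore preserves $\tau$, commutes with transposition, and increases neither $\|\cdot\|$ nor $\|\cdot\|_\tau$. For $F\in\mathcal A_1$ and $B,B'\in\mathcal A_2$,
$$\langle FX\rangle_1=\langle XF\rangle_1,\qquad \langle BXB'\rangle_1=B\langle X\rangle_1B' .$$
We define $\langle X\rangle_2\in\mathcal A_1$ symmetrically.

### B. Background

Let $P_1\in\mathcal A_1$ and $P_2\in\mathcal A_2$ be induced by the orthogonal projections onto the column space and the row space of $M$. Set
$$Q_i=I-P_i,\qquad Q=Q_1Q_2,\qquad P_T=I-Q .$$
The range $T$ of $P_T$ is the tangent space at $M$ to the manifold of rank-$r$ matrices. With $a_i=r/n_i$ and $b_i=1-a_i$, we have $\tau[Q]=q:=b_1b_2=1-d$. In the notation of [1], $q=(1-\rho_r)^2$.

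**Definition 1.** A *design* is an orthogonal projection $P$ of rank $s$ on $\mathbb R^n$. Its *discrepancy* is
$$\operatorname{disc}(P)=\max\big\{|\tau[(P-\rho_s)F_1F_2]| : F_i\in\mathcal A_i \text{ real symmetric},\ \|F_i\|\le1\big\}.$$

Observing $P\operatorname{vec}(M)$ amounts to taking $s$ orthonormal linear measurements. A sampling set $\Omega$ corresponds to a diagonal $P$. In that case only the diagonals of the $F_i$ matter, and $\operatorname{cut}(\Omega)\le\operatorname{disc}(P)\le4\operatorname{cut}(\Omega)$, where
$$\operatorname{cut}(\Omega)=\frac1n\max_{I_1\subseteq[n_1],\,I_2\subseteq[n_2]}\Big||\Omega\cap(I_1\times I_2)|-\rho_s|I_1||I_2|\Big| .$$
A sequence of sampling sets is *quasirandom* if $\operatorname{cut}(\Omega)\to0$. This is the bipartite form of the notion in [2].

For a general design, IHTSVD is the iteration
$$\operatorname{vec}X^{(k+1)}=(I-P)\operatorname{vec}\mathcal P_r(X^{(k)})+P\operatorname{vec}M,$$
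where $\mathcal P_r$ is the best rank-$r$ approximation. By [1, Proposition 1], $\mathcal P_r$ has derivative $P_T$ at $M$, with a quadratic remainder. The error, which lies in $\ker P$ after one step, thus satisfies
$$e^{(k+1)}=(I-H)e^{(k)}+O(\|e^{(k)}\|^2),$$
where $H$ is the compression of $Q$ to $\ker P$. As in [1], the *local rate* is $\rho=1-\lambda_{\min}(H)$.

Let $P|_T$ be the compression of $P$ to $T$. The nonzero eigenvalues of both $I-H$ and $I-P|_T$ are the squared nonzero singular values of $(I-P)P_T$. Hence $H$ and $P|_T$ have the same eigenvalues in $[0,1)$, counted with multiplicity.

**Assumption 1 (Random orthogonal model).** The column space and the row space of $M$ are independent and uniformly distributed. The nonzero singular values are arbitrary.

**Assumption 2 (Proportional regime).** For a fixed $\delta>0$, we have $\delta\le a_1,a_2\le1-\delta$ and $d+\delta\le\rho_s\le1-\delta$.

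Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. Define
$$\lambda^\pm=\big(\sqrt{q\rho_s}\pm\sqrt{d(1-\rho_s)}\big)^2,\qquad \phi(\lambda)=\big(\sqrt{q\lambda}+\sqrt{d(1-\lambda)}\big)^2 ,$$
so that $\rho_\infty=1-\lambda^-$. Since $\phi(\lambda)=\sin^2(\arcsin\sqrt\lambda+\arcsin\sqrt d)$, the function $\phi$ increases from $d$ to $1$ on $[0,q]$, and $\phi(\lambda^-)=\rho_s$. By Assumption 2, there is $c_0=c_0(\delta)>0$ such that
$$c\le\lambda\le q-c,\quad c\le\phi'(\lambda)\le C\qquad\text{on }\mathcal I=[\lambda^--c_0,\lambda^-+c_0]. \tag{2}$$

### C. Related Work

The numbers $\lambda^\pm$ are the edges of Wachter's law [3]. When $P$ is uniformly random, $H$ is a Jacobi matrix, whose extreme eigenvalues are well understood [4]. Wachter's law for less random projections is studied in [1], [5]–[7]. Haikin, Zamir and Gavish [6] also raise the question of its optimality, in a setting where the frame is chosen and the subset is random.

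An arbitrary design need not produce this law. If $\Omega$ consists of full rows, for example, $H$ has a kernel of dimension proportional to $n$. The arXiv version of [5] states a Wachter limit for Kronecker products truncated by arbitrary projections. This example shows that a further hypothesis is needed there, and we do not use that result.

For deterministic sampling, expansion of $\Omega$ is known to suffice for recovery guarantees under conditions on $M$ [8], [9]. Our results show that quasirandomness is necessary for the optimal local rate. Theorem 1 is analogous to the Alon–Boppana bound for regular graphs and to Serre's version for a positive fraction of the eigenvalues (see [10]). We know of no earlier bound with the constant $\rho_\infty$ that covers all designs.

Our proof uses integration by parts on the orthogonal group, known as the Schwinger–Dyson method [11]. Identities for partial traces of resolvents were used by Haagerup and Thorbjørnsen [12], and our use of positivity was suggested by Lehner's norm formula [13]. The new step is to combine the identities for the two Kronecker factors into a sum of squares. This bounds the edge of the spectrum without determining the spectrum. We also need the following concentration inequality.

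**Proposition 1 ([14, Theorem 5.17]).** If $f:SO(n_1)\times SO(n_2)\to\mathbb R$ is $L$-Lipschitz in the Frobenius metric, then under Haar measure
$$\Pr(|f-\mathbb Ef|\ge t)\le2e^{-(m-2)t^2/(24L^2)} .$$

Section III presents the lower bound, and Section IV shows that it is sharp. The detailed proofs are collected in the Appendix.

## III. A Lower Bound for Every Design

### A. Main Result

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds under Assumptions 1 and 2. Let $P$ be any fixed design and let $\epsilon\in(0,1)$. With probability at least $1-C\exp(-c\epsilon^\kappa n_1n_2)$, the matrix $H$ has at least $c\epsilon^\kappa n_1n_2$ eigenvalues below*
$$\lambda^--c\operatorname{disc}(P)^4+\epsilon .$$
*In particular, on this event,*
$$\rho\ \ge\ \rho_\infty+c\operatorname{disc}(P)^4-\epsilon . \tag{3}$$

For example, suppose that a submatrix with a fixed fraction of the rows and columns is entirely observed or entirely unobserved. Then the discrepancy is bounded below. Thus sampling full rows and columns, periodic masks of fixed period, and masks with a fixed number of blocks all have rates asymptotically strictly larger than $\rho_\infty$.

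**Remark 1.** By a union bound, (3) remains true with high probability when $P$ is selected, with full knowledge of $M$, from a prescribed family of $e^{o(n)}$ designs. This covers all row and column permutations of a mask. Some restriction is necessary for general designs, since $P\succeq P_T$ gives $\rho=0$.

**Remark 2.** Other step sizes are limited as well. With step size $\eta$, the linearized iteration on $T$ is $I-\eta P|_T$. Suppose that also $\rho_s\le q-\delta$. Theorem 1 applied to $I-P$ gives $\lambda_{\max}(P|_T)\ge\lambda^+-o(1)$. So, with high probability, every step size has local rate at least $(\lambda^+-\lambda^-)/(\lambda^++\lambda^-)-o(1)$.

### B. Proof of Theorem 1

We may assume that $\epsilon$ is smaller than a constant depending on $\delta$. Fix $\lambda\in\mathcal I$ and set
$$\omega=\sqrt{d\lambda(1-\lambda)/q},\qquad z=q\omega/d .$$
Both numbers lie in $[c,C]$. Since $z^2-\lambda^2=\lambda(q-\lambda)/d$, we also have $z-\lambda\ge c$. All constants below are uniform over $\lambda\in\mathcal I$.

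Let $Z$ be the orthogonal projection onto the span of the eigenvectors of $P|_T$ with eigenvalue below $\lambda+\epsilon$. Our goal is to show that $Z$ has large rank. Put
$$\Lambda=P-\lambda+Z,$$
so that $\epsilon\preceq\Lambda|_T\preceq2$. With $W$ a matrix whose columns form a basis of $T$, define
$$G=W(W^\top\Lambda W)^{-1}W^\top,\qquad \Pi=G\Lambda,\qquad N=I-\Pi,\qquad S=\Lambda N . \tag{4}$$
Thus $G$ inverts $\Lambda$ on $T$, and $S$ is the corresponding Schur complement. Both are symmetric, and
$$G=P_TGP_T,\quad \Pi=P_T\Pi,\quad N=NQ,\quad QN=Q,\quad S=QSQ=N^\top\Lambda . \tag{5}$$
Moreover,
$$\tfrac12P_T\preceq G\preceq\epsilon^{-1}P_T . \tag{6}$$

An *expression* is a formula built from $\Lambda$, $(\Lambda+z)^{-1}$, $G$, $P_1$, $P_2$ and nonrandom matrices of norm at most $C$, using sums, products, transposes and partial traces. It is *simple* if it does not involve $G$, $P_1$ or $P_2$. We write $x\approx y$ for $|x-y|\le C\epsilon^2$.

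**Lemma 1.** *Fix finitely many triples $(A,B,R)$ of expressions, with $A,R$ simple and $B$ of the form $\langle\cdot\rangle_1$. Fix also a nonrandom real symmetric $F\in\mathcal A_1$ with $\tau[F]=0$ and $\|F\|\le2$. There is $\kappa\ge4$, depending only on the lengths of the formulas, with the following property. Outside an event of probability at most $C\exp(-c\epsilon^\kappa n)$, if $\operatorname{rank}Z\le\epsilon^\kappa n$, then*
$$\tau[B\langle AS\rangle_1P_1GR]\approx\tau[B(a_1-P_1)AN^\top R], \tag{7}$$
$$\tau[B\langle\Pi\rangle_1P_1GR]\approx a_1\tau[BGR], \tag{8}$$
$$\tau[F(a_1-P_1)FQ_1]\approx-\tau[FP_1]^2 . \tag{9}$$
*The same holds with the indices $1$ and $2$ exchanged. Here the constants may also depend on the number and lengths of the formulas.*

We apply Lemma 1 only to the instances that appear in Appendices B and C. Their number and lengths are absolute, and so is $\kappa$. Let $\mathcal B$ be the event that $\operatorname{rank}Z\le\epsilon^\kappa n$ and that all these instances hold.

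Define
$$\Delta_1=\langle S\rangle_1-\omega b_1Q_2,\qquad \Delta_2=\langle S\rangle_2-\omega b_2Q_1,\qquad \Delta_3=\langle\Pi Q\rangle_1,$$
and the nonnegative quantities
$$e_1=\|\Delta_1P_1G^{1/2}\|_\tau^2,\qquad e_2=\|\Delta_2P_2G^{1/2}\|_\tau^2,\qquad e_3=\|\Delta_3P_1G^{1/2}\|_\tau^2,$$
$$\mathcal E=\frac{e_1}{b_1^2}+\frac{e_2}{b_1b_2^2}+\frac{\omega^2e_3}{b_1^2}.$$
The next lemma shows that this sum of squares has essentially the same value for every design.

**Lemma 2.** *On $\mathcal B$, we have $\mathcal E\approx\frac dq\big(\rho_s-\phi(\lambda)\big)$.*

Since $\mathcal E\ge0$, this already forces $\lambda\le\lambda^-+C\epsilon^2$ on $\mathcal B$. The same sum also controls the discrepancy.

**Lemma 3.** *On $\mathcal B$, we have $\operatorname{disc}(P)\le C(\mathcal E^{1/4}+\epsilon)$.*

Write $D=\operatorname{disc}(P)\le1$. If $\mathcal B$ is nonempty, Lemmas 2 and 3 give
$$\phi(\lambda)\le\phi(\lambda^-)-cD^4+C\epsilon^2 .$$
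By (2), it follows that
$$\lambda\le\lambda^--c_*D^4+C\epsilon^2, \tag{10}$$
where $c_*\in(0,c_0]$ depends only on $\delta$.

Now choose $\lambda=\lambda^--c_*D^4+\epsilon$, which lies in $\mathcal I$. For small $\epsilon$ this contradicts (10), so $\mathcal B$ is empty. By Lemma 1, $\operatorname{rank}Z>\epsilon^\kappa n$ with probability at least $1-C\exp(-c\epsilon^\kappa n)$. In that case $P|_T$, and hence $H$, has more than $\epsilon^\kappa n$ eigenvalues below $\lambda^--c_*D^4+2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. ∎

## IV. Sharpness in the Large-Scale Setting

### A. Overview

In this section, Assumptions 1 and 2 hold along a sequence with $m\to\infty$ on which $a_1$, $a_2$ and $\rho_s$ converge. Limiting statements refer to the limiting values of the parameters. We first treat general designs and then sampling sets.

### B. Designs That Match the Lower Bound

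Let $n_1$ and $n_2$ be even. Take $s$ measurement matrices, independent of $M$, with independent centered Gaussian entries. Give the entry in position $(i,j)$ the variance $1+(-1)^{i+j}\sigma$. Let $P^\sigma$ be the orthogonal projection onto the span of these matrices.

**Theorem 2.** *There is $\sigma_0=\sigma_0(\delta)>0$ such that, for each $\sigma\in[0,\sigma_0]$, the designs $P^\sigma$ almost surely satisfy*
$$\liminf_{m\to\infty}\operatorname{disc}(P^\sigma)\ge\tfrac12\rho_s(1-\rho_s)\sigma,\qquad \limsup_{m\to\infty}\rho\le\rho_\infty+C\sigma^4 .$$

The case $\sigma=0$ is the classical Jacobi ensemble, and shows that $\rho_\infty$ cannot be increased in (3). Small positive values of $\sigma$ show that the exponent $4$ cannot be decreased.

### C. Optimal Sampling Sets

Suppose that the initial error is uniformly distributed on the unit sphere of $\ker P$, independently of $M$. After $k$ steps of the linearized iteration, its mean squared norm is $\mathbb E\operatorname{tr}(I-H)^{2k}/(n-s)$.

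**Definition 2.** The *averaged rate* of a sequence of designs is
$$\bar\rho=\lim_{k\to\infty}\limsup_{m\to\infty}\left(\frac{\mathbb E\operatorname{tr}(I-H)^{2k}}{n-s}\right)^{1/(2k)} .$$

The outer limit exists by monotonicity in $k$. Unlike $\rho$, the averaged rate ignores any vanishing fraction of the eigenvalues.

**Theorem 3.** *Every nonrandom sequence of sampling sets satisfies*
$$\bar\rho\ge\rho_\infty+c\limsup_{m\to\infty}\operatorname{cut}(\Omega)^4 .$$
*Moreover, $\bar\rho=\rho_\infty$ if and only if the sequence is quasirandom.*

Uniformly sampled sets are almost surely quasirandom, by Hoeffding's inequality and a union bound over the $2^{n_1+n_2}$ rectangles. Hence $\rho_\infty$ is exactly the minimum of $\bar\rho$ over sampling sets.

## V. Conclusions and Future Work

For random matrices of proportional rank, the constant proposed in [1] as an estimate for uniform sampling is a lower bound for every design independent of the matrix. Discrepancy raises the bound by a term of fourth order, and this order is optimal among general measurements. Among sampling sets, quasirandomness characterizes the optimal averaged rate.

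We leave open whether the exponent $4$ is attained by sampling sets. We also leave open whether a sampling set that depends arbitrarily on $M$ can beat $\rho_\infty$. There are $e^{\Theta(n)}$ such sets, which is just beyond the reach of Remark 1.

## Appendix

### A. Proof of Lemma 1

We first prove the identities for a complex regularization, and then remove it.

*Step 1: Regularization.* Let $0<\zeta\le\epsilon$. In Steps 1–3, all expressions are evaluated with $\Lambda$ replaced by the nonrandom matrix $P-\lambda-\mathrm i\zeta$. Definitions (4) and identities (5) remain valid, $\|G\|\le1/\zeta$, and simple expressions are nonrandom.

Realize the singular subspaces of $M$ as images of fixed subspaces under independent Haar elements of $SO(n_1)$ and $SO(n_2)$. For a real skew-symmetric $K\in\mathcal A_i$, let $\partial_K$ be the derivative at $t=0$ when the $i$-th subspace is rotated by $e^{tK}$. This rotation replaces $W$ by $e^{tK}W$. Differentiating gives
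$$\partial_KP_i=KP_i-P_iK,\qquad \partial_KG=NKG-GKN^\top,\qquad \partial_KN^\top=-SKG+\Pi^\top KN^\top . \tag{11}$$
By induction on its length, every expression $X$ satisfies
$$\|X\|\le C\zeta^{-\ell},\qquad \|\partial_KX\|_\tau\le C\zeta^{-\ell}\|K\|_\tau . \tag{12}$$
The exponent $\ell$ depends only on the lengths of the formulas. We will enlarge it finitely many times.

*Step 2: Integration by parts.* Let $O$ be an expression such that $\partial_KO=\sum_jX_jKX_j'$ for all real skew-symmetric $K\in\mathcal A_1$, with finitely many expressions $X_j,X_j'$. Set
$$f=\sum_j\tau[B\langle X_j\rangle_1\langle X_j'\rangle_1].$$
We claim that, for all $t>0$,
$$\Pr(|f|>t)\le C\exp(-c\zeta^{2\ell}t^2n). \tag{13}$$

Put $K_{uv}=E_{uv}-E_{vu}$. Invariance of Haar measure gives
$$\frac1{n_1}\sum_{u,v}\mathbb E\,\partial_{K_{uv}}\tau[BOE_{vu}]=0 .$$
There are three contributions inside the expectation.

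1. When $O$ is differentiated, the part $E_{uv}$ of $K_{uv}$ contributes exactly $f$.

2. The part $-E_{vu}$ contributes $-n_1^{-1}\sum_j\tau[BX_j\sum_{u,v}E_{vu}X_j'E_{vu}]$. The inner sum is the partial transpose of $X_j'$, which has the same Frobenius norm as $X_j'$. This contribution is therefore $O(\zeta^{-3\ell}/n_1)$.

3. Differentiating $B$ contributes $n_1^{-1}\sum_{u,v}\tau[(\partial_{K_{uv}}B)\langle OE_{vu}\rangle_1]$, because $\partial_{K_{uv}}B\in\mathcal A_2$. We have
$$\sum_{u,v}\|\langle OE_{vu}\rangle_1\|_\tau^2=\frac{\|O\|_\tau^2}{n_1},\qquad \sum_{u,v}\|K_{uv}\|_\tau^2\le2n_1 .$$
By (12) and Cauchy–Schwarz, this contribution is $O(\zeta^{-2\ell}/n_1)$.

After enlarging $\ell$, we obtain $|\mathbb Ef|\le C\zeta^{-\ell}/m$.

If $K\in\mathcal A_i$ is induced by an $n_i\times n_i$ matrix $K_0$, then $\|K\|_\tau=\|K_0\|_F/\sqrt{n_i}$. By (12), $f$ is therefore $C\zeta^{-\ell}m^{-1/2}$-Lipschitz. Since $n\le Cm^2$, Proposition 1 applied to the real and imaginary parts gives (13) for $t\ge C\zeta^{-\ell}/m$. For smaller $t$, (13) is trivial after adjusting the constants.

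*Step 3: The three identities.* Take $O=XP_1$, so that
$$\partial_KO=(\partial_KX)P_1+XKP_1-XP_1K .$$
The last two terms contribute $\tau[B(a_1-P_1)X]$ to $f$. Note also that $\langle N^\top RP_1\rangle_1=\langle P_1N^\top R\rangle_1=0$ by (5).

For $X=AN^\top R$, formula (11) now gives
$$f=\tau[B(a_1-P_1)AN^\top R]-\tau[B\langle AS\rangle_1P_1GR].$$
For $X=GR$, it gives
$$f=\tau[B(a_1-P_1)GR]+\tau[B\langle N\rangle_1P_1GR]=a_1\tau[BGR]-\tau[B\langle\Pi\rangle_1P_1GR].$$
For $X=FQ_1F$ and $B=I$, it gives
$$f=\tau[(a_1-P_1)FQ_1F]-\tau[F]\tau[FP_1]+\tau[FP_1]^2 .$$
By (13) with $t=\epsilon^2$, the regularized forms of (7)–(9) hold outside an event of probability at most $C\exp(-c\zeta^{2\ell}\epsilon^4n)$.

*Step 4: Removing the regularization.* Suppose that $\operatorname{rank}Z\le\nu n$. We make two replacements:
$$P-\lambda-\mathrm i\zeta\ \longrightarrow\ P-\lambda+Z-\mathrm i\zeta\ \longrightarrow\ P-\lambda+Z .$$

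The first changes each of $\Lambda$, $(\Lambda+z)^{-1}$ and $G$ by a matrix of rank at most $\nu n$ and norm at most $C/\zeta$. Partial traces contract both norms, and
$$\|XY-X'Y'\|_\tau\le\|X-X'\|_\tau\|Y\|+\|X'\|\|Y-Y'\|_\tau .$$
So each of our expressions changes by at most $C\zeta^{-\ell}\sqrt\nu$ in $\|\cdot\|_\tau$.

In the second replacement, both versions of $G$ have norm at most $1/\epsilon$, and they differ by at most $\zeta/\epsilon^2$ in norm. So each expression changes by at most $C\epsilon^{-\ell}\zeta$.

Choose $\zeta=\epsilon^{\ell+2}$, $\kappa=2\ell(\ell+2)+4$ and $\nu=\epsilon^\kappa=\zeta^{2\ell}\epsilon^4$. Both changes are then at most $C\epsilon^2$, and the exceptional probability is as stated. The argument is symmetric in the two indices. ∎

### B. Proof of Lemma 2

By (5), $P_1N^\top=0$. Also $\Pi=P_T+\Pi Q$, so $\langle\Pi\rangle_1=P_2+a_1Q_2+\Delta_3$. Finally, $G=(P_1P_2+P_1Q_2+Q_1P_2)G$. Hence (7) with $A=I$, its counterpart with the indices exchanged, and (8) become
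$$\tau[B\Delta_1P_1GR]\approx\tau[B(a_1N^\top-\omega b_1P_1Q_2G)R], \tag{14}$$
$$\tau[B\Delta_2P_2GR]\approx\tau[B(a_2N^\top-\omega b_2Q_1P_2G)R], \tag{15}$$
$$\tau[B\Delta_3P_1GR]\approx\tau[B(a_1Q_1P_2-b_1P_1P_2)GR]. \tag{16}$$
Here $B\in\mathcal A_2$ in (14) and (16), and $B\in\mathcal A_1$ in (15). In this subsection we take $R=I$. Set
$$\gamma_0=\tau[P_1P_2G],\qquad\gamma_1=\tau[P_1Q_2G],\qquad\gamma_2=\tau[Q_1P_2G].$$
These three numbers sum to $\tau[G]$.

*The terms $e_1$ and $e_2$.* The matrix $\Delta_1=Q_2\Delta_1Q_2$ is symmetric and commutes with $P_1$ and $Q$. By (5),
$$\tau[\Delta_1N^\top]=\tau[\Delta_1Q]=b_1(\tau[S]-\omega q),\qquad \tau[N^\top]=q .$$
Using (14) first with $B=\Delta_1$ and then with $B=I$, we get
$$\begin{aligned}e_1&\approx a_1b_1(\tau[S]-\omega q)-\omega b_1\tau[\Delta_1P_1G]\\&\approx a_1b_1(\tau[S]-2\omega q)+\omega^2b_1^2\gamma_1 .\end{aligned}$$
In the same way, (15) gives
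$$e_2\approx a_2b_2(\tau[S]-2\omega q)+\omega^2b_2^2\gamma_2 .$$

*The term $e_3$.* Since $\Delta_3=\langle Q_1\Pi Q\rangle_1$ and $Q_1\Pi=Q_1P_2\Pi$, we have $\Delta_3=P_2\Delta_3Q_2$. Consequently, $\tau[\Delta_3^\top Q_1G]=\tau[Q\Delta_3^\top G]=0$. Transposition also gives $\tau[\Delta_3^\top P_1G]=\tau[\Delta_3P_1G]$. Using (16) first with $B=\Delta_3^\top$ and then with $B=I$, we get
$$e_3\approx-b_1\tau[\Delta_3P_1G]\approx b_1^2\gamma_0-a_1b_1\gamma_2 .$$

*The sum.* Since $a_1/b_1+a_2/q=d/q$, the three estimates combine to
$$\mathcal E\approx\frac dq\big(\tau[S]-2\omega q\big)+\omega^2\tau[G]. \tag{17}$$

We now use that $P$ is a projection. Up to a matrix of bounded norm and rank $O(\epsilon^\kappa n)$, we have $\Lambda^2=(1-2\lambda)\Lambda+\lambda(1-\lambda)$. Together with $\tau[\Lambda G]=d$ and (6), this gives
$$\tau[S]=\tau[\Lambda]-\tau[\Lambda^2G]\approx\rho_s-\lambda-(1-2\lambda)d-\lambda(1-\lambda)\tau[G].$$
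When this is substituted in (17), the terms in $\tau[G]$ cancel by the choice of $\omega$. The lemma follows from
$$\lambda+(1-2\lambda)d+2\omega q=q\lambda+d(1-\lambda)+2\sqrt{dq\lambda(1-\lambda)}=\phi(\lambda).\qquad∎$$

### C. Proof of Lemma 3

By Lemma 2, $\mathcal E\le C$. Let $F_i\in\mathcal A_i$ be nonrandom real symmetric matrices with $\|F_i\|\le2$ and $\tau[F_1]=0$. We show that $\tau[SF_1F_2]$ is close to a multiple of $\tau[PF_1F_2]$, and then that it is small.

*Step 1: Comparing $S$ with $P$.* Take $B=I$ in (14)–(16), and add them with weights $1/b_1$, $1/q$ and $\omega/b_1$. The right-hand sides sum to $\frac dq\tau[(N^\top-zG)R]$. By Cauchy–Schwarz, the left-hand sides are at most $\sqrt{e_j}\,\|G^{1/2}R\|_\tau$ in absolute value, for $j=1,2,3$. For $\|R\|\le C$, we obtain
$$\big|\tau[(N^\top-zG)R]\big|\le C\sqrt{\mathcal E\,\tau[G]}+C\epsilon^2 . \tag{18}$$

With $R=I$, the left-hand side is $|q-z\tau[G]|$. It follows that $\tau[G]\le C$, uniformly in $\epsilon$.

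Next take $R=\Lambda F_1F_2\Lambda(\Lambda+z)^{-1}$. Since $N^\top-zG=I-(\Lambda+z)G$, (18) becomes
$$\big|\tau[SF_1F_2]-\tau[z\Lambda(\Lambda+z)^{-1}F_1F_2]\big|\le C\sqrt{\mathcal E}+C\epsilon^2 .$$
Up to a matrix of bounded norm and rank at most $\epsilon^\kappa n$, we have $z\Lambda(\Lambda+z)^{-1}=\alpha+\beta P$. Here $\alpha$ is a scalar and
$$\beta=\frac{z^2}{(z-\lambda)(1+z-\lambda)}\ge c .$$
As $\tau[F_1F_2]=0$, we conclude that
$$|\tau[PF_1F_2]|\le C\big(|\tau[SF_1F_2]|+\sqrt{\mathcal E}+\epsilon^2\big). \tag{19}$$

*Step 2: Bounding $\tau[SF_1F_2]$.* Define three elements of $\mathcal A_2$:
$$\bar S=\langle S\rangle_1,\qquad\hat S=\langle F_1S\rangle_1,\qquad Y=\langle P_1\Pi F_1\rangle_1 .$$
The first two are symmetric, and $\bar S=Q_2\bar S$. Apply (7) with $(A,B,R)$ equal to, in turn,
$$(I,F_2,\Lambda F_1),\qquad(I,\bar SYY^\top,I),\qquad(I,Y^\top,\Lambda F_1),\qquad(F_1,I,\Lambda F_1).$$
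This gives
$$\tau[F_2\bar SY]\approx a_1\tau[SF_1F_2], \tag{20}$$
$$\tau[(\bar SY)^\top P_1GP_1(\bar SY)]\approx a_1b_1\tau[Y^\top\bar SY], \tag{21}$$
$$\tau[Y^\top\bar SY]\approx a_1\tau[\hat SY], \tag{22}$$
$$\tau[\hat SY]\approx\tau[F_1(a_1-P_1)F_1\langle S\rangle_2]. \tag{23}$$
For the right-hand side of (21), we used $N^\top=Q_1N^\top$ and $N^\top Q=Q$ to write
$$\tau[\bar SYY^\top N^\top]=\tau[YY^\top N^\top Q\bar S]=b_1\tau[Y^\top\bar SY].$$

By (6), $P_iGP_i\succeq\frac12P_i$. Hence the left-hand side of (21) is at least $\frac12a_1\|\bar SY\|_\tau^2$, and $e_2\ge\frac12a_2\|\Delta_2\|_\tau^2$.

Substitute $\langle S\rangle_2=\omega b_2Q_1+\Delta_2$ in (23). By (9), the first summand contributes at most $C\epsilon^2$. The second contributes at most $C\|\Delta_2\|_\tau\le C\sqrt{\mathcal E}$. Chaining (21)–(23) gives
$$\|\bar SY\|_\tau^2\le C(\sqrt{\mathcal E}+\epsilon^2).$$
By (20) and (19),
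$$|\tau[PF_1F_2]|\le C(\mathcal E^{1/4}+\epsilon). \tag{24}$$
The same bound holds when $F_2$, rather than $F_1$, is traceless. Step 1 is unchanged, and Step 2 uses $e_1$ in place of $e_2$.

*Step 3: Conclusion.* Let $F_1,F_2$ now attain the maximum in Definition 1. They depend only on $P$. With $F_i^\circ=F_i-\tau[F_i]$,
$$\tau[(P-\rho_s)F_1F_2]=\tau[PF_1^\circ F_2]+\tau[F_1]\,\tau[PF_2^\circ].$$
Apply (24) to the pairs $(F_1^\circ,F_2)$ and $(I,F_2^\circ)$. ∎

### D. Proof of Theorem 2

Let $F_i\in\mathcal A_i$ be induced by the diagonal matrices with alternating signs. Put $J=F_1F_2$ and $\Sigma=I+\sigma J$. Then $P^\sigma$ projects onto the row space of $\Gamma\Sigma^{1/2}$, where $\Gamma$ is an $s\times n$ standard Gaussian matrix.

We use the following fact. Let $Q'$ be a uniformly random projection of rank $bk$ on $\mathbb R^k$, and let $F$ be a traceless diagonal sign matrix. Then
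$$\tfrac1k\mathbb E\operatorname{tr}(Q'F)=0,\qquad \tfrac1k\mathbb E\operatorname{tr}(Q'FQ'F)=b^2+O(1/k). \tag{25}$$
Indeed, $\mathbb E(Q'_{ii})^2=b^2+O(1/k)$, all off-diagonal entries have the same second moment $O(1/k)$, and $\sum_{i\ne j}F_{ii}F_{jj}=-k$.

*The discrepancy.* Let the columns of $V$ be an orthonormal basis of the row space of $\Gamma$. Let $x_1,\dots,x_s\in[-1,1]$ be the eigenvalues of $V^\top JV$. Since $P^\sigma=\Sigma^{1/2}V(V^\top\Sigma V)^{-1}V^\top\Sigma^{1/2}$ and $\tau[J]=0$,
$$\operatorname{disc}(P^\sigma)\ge\tau[P^\sigma J]=\frac1n\sum_i\frac{x_i+\sigma}{1+\sigma x_i}\ge\frac1n\sum_ix_i+\frac\sigma{2n}\sum_i(1-x_i^2).$$
By (25) and concentration of Haar measure, the right-hand side tends almost surely to $\frac12\sigma\rho_s(1-\rho_s)$.

*The rate.* Gordon's theorem [15] states that, for a nonempty closed subset $\mathcal C$ of the unit sphere and a standard Gaussian vector $\xi$,
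$$\mathbb E\min_{x\in\mathcal C}\|\Gamma x\|\ge\sqrt{s-1}-w(\mathcal C),\qquad w(\mathcal C)=\mathbb E\max_{x\in\mathcal C}\xi^\top x .$$
The minimum is $1$-Lipschitz in $\Gamma$. So if $w(\mathcal C)<\sqrt{s-1}$, then $\ker\Gamma$ meets $\mathcal C$ with probability at most $\exp(-(\sqrt{s-1}-w(\mathcal C))^2/2)$.

Fix $\lambda\in\mathcal I$, condition on $M$, and set
$$A=\Sigma^{-1/2}(Q-\lambda)\Sigma^{-1/2},\qquad\mathcal C=\{x:\|x\|=1,\ x^\top Ax\le0\}.$$
Since $\ker P^\sigma=\Sigma^{-1/2}\ker\Gamma$, we have $\lambda_{\min}(H)>\lambda$ whenever $\ker\Gamma$ misses $\mathcal C$. Put
$$u=\sqrt{\frac d{(1-\lambda)\phi(\lambda)}},\qquad v=\sqrt{\frac q{\lambda\phi(\lambda)}},\qquad t=v-u .$$
Then $t>0$ because $\lambda<q$, and $I+t(Q-\lambda)=uP_T+vQ$. The inverse $g$ of this matrix satisfies
$$\|g\|\le d^{-1/2},\qquad\tau[g]=\tau[g^2]=\phi(\lambda). \tag{26}$$

For small $\sigma_0$, the matrix $I+tA=\Sigma^{-1/2}(g^{-1}+\sigma J)\Sigma^{-1/2}$ is positive definite. Every $x\in\mathcal C$ has $x^\top(I+tA)x\le1$, so Cauchy–Schwarz gives $(\xi^\top x)^2\le\xi^\top(I+tA)^{-1}\xi$. Therefore $w(\mathcal C)^2\le n\Psi$, where
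$$\Psi=\tau\big[(I+\sigma J)(g^{-1}+\sigma J)^{-1}\big]=\phi(\lambda)+\sum_{k\ge1}(-\sigma)^k\,\tau\big[(g^2-g)J(gJ)^{k-1}\big].$$

Now average over $M$. A permutation matrix in $\mathcal A_1$ conjugates $J$ to $-J$ and preserves the law of $Q$. Hence the odd terms have mean zero.

By (26), $g^2-g$ is a bounded multiple of $Q-q$. The coefficient of $\sigma^2$ is therefore a bounded nonrandom multiple of
$$\tau[(Q-q)JQJ]=\tau[Q_1F_1Q_1F_1]\,\tau[Q_2F_2Q_2F_2]-q^2 .$$
By independence and (25), this has mean $O(1/m)$.

It follows that $\mathbb E\Psi\le\phi(\lambda)+C\sigma^4+O(1/m)$. Since $\Psi$ is $Cm^{-1/2}$-Lipschitz, Proposition 1 gives $\Psi-\mathbb E\Psi\to0$ almost surely.

Take $\lambda=\lambda^--C'\sigma^4-\epsilon$, with $C'=C'(\delta)$ large. For small $\sigma_0$ and $\epsilon$ this lies in $\mathcal I$, and (2) gives $\Psi\le\rho_s-c\epsilon$ eventually. By Gordon's theorem and the Borel–Cantelli lemma, $\lambda_{\min}(H)>\lambda$ eventually. Letting $\epsilon\to0$ completes the proof. ∎

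### E. Proof of Theorem 3

For fixed $k$ and small $\epsilon$, Theorem 1 gives
$$\frac{\mathbb E\operatorname{tr}(I-H)^{2k}}{n-s}\ge(1-o(1))\,c\epsilon^\kappa\big(\rho_\infty+c\operatorname{cut}(\Omega)^4-\epsilon\big)^{2k}.$$
Take $2k$-th roots, and let $m\to\infty$, $k\to\infty$ and $\epsilon\to0$, in this order. This proves the lower bound and the necessity of quasirandomness.

For sufficiency, suppose that $\operatorname{disc}(P)\to0$. By [7, Theorem 1.5], if two random projections have convergent expected normalized traces and their expected centered alternating moments tend to zero, then the expected moments of their product converge to those of Wachter's law. For $I-P$ and $Q$, the required condition is
$$\mathbb E\,\tau\big[((P-\rho_s)(Q-q))^k\big]\to0\qquad\text{for every }k\ge1. \tag{27}$$
Since $1-\rho_s<q$, the limit law has an atom of mass exactly $\rho_s$ at zero, which is accounted for by the range of $P$. The rest of the law is supported in $[\lambda^-,1]$. Thus (27) implies $\bar\rho\le\rho_\infty$. We verify (27) by the moment method.

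*Step 1: One factor.* Let $Q'$ be the $n_1\times n_1$ projection that induces $Q_1$, and read indices cyclically. The quantity
$$K_1(\pi)=\frac1{n_1}\mathbb E\prod_{l=1}^kQ'_{i_li_{l+1}}$$
depends only on the partition $\pi$ of $[k]$ that records which $i_l$ coincide. Write $|\pi|$ for its number of blocks. We claim that
$$n_1^{|\pi|}K_1(\pi)=O(1),\qquad n_1^{|\pi|}K_1(\pi)\to0\ \text{ if }\pi\text{ is crossing}. \tag{28}$$

Define $h$ by Möbius inversion from $K_1(\pi)=\sum_{\pi'\le\pi}h(\pi')n_1^{-|\pi'|}$, where $\pi'\le\pi$ means that $\pi'$ refines $\pi$. For diagonal $D_l\in\mathcal A_1$,
$$\mathbb E\,\tau[D_1Q_1\cdots D_kQ_1]=\sum_{\pi'}h(\pi')\prod_{V\in\pi'}\tau\Big[\prod_{l\in V}D_l\Big].$$
Suppose that the $D_l$ are bounded and have a joint limit distribution. They are then asymptotically free from $Q_1$ [16]. By the moment formula for free variables [17, Theorem 14.4], the left-hand side converges to a sum of the same form. Its coefficients do not depend on the $D_l$ and vanish on crossing partitions.

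For a given $\pi$, assign disjoint sets of $\lfloor n_1/k\rfloor$ indices to its blocks. Let $D_l$ be the indicator of the set assigned to the block containing $l$. The right-hand side becomes
$$\sum_{\pi'\le\pi}h(\pi')\big(\lfloor n_1/k\rfloor/n_1\big)^{|\pi'|}.$$
As $\pi$ varies, this is a triangular system whose matrix has an invertible limit. So $h(\pi)$ converges for every $\pi$, and its limit is zero when $\pi$ is crossing. This proves (28). The same holds for the quantities $K_2$ defined from $Q_2$.

*Step 2: Both factors.* The diagonal entries of $Q_i$ are Beta variables with mean $b_i$ and sub-Gaussian tails on the scale $m^{-1/2}$. Hence $\mathbb E\|\operatorname{diag}Q-q\|\to0$, and we may replace $Q-q$ by $Q-\operatorname{diag}Q$ in (27). The resulting expectation is
$$\sum_{\pi_1,\pi_2}K_1(\pi_1)K_2(\pi_2)\sum_{i,j}\prod_{l=1}^k\big(\mathbf 1_\Omega(i_l,j_l)-\rho_s\big).$$
The inner sum is over sequences $i$ and $j$ with coincidence patterns $\pi_1$ and $\pi_2$. The outer sum is over the pairs for which cyclically consecutive positions $(i_l,j_l)$ are distinct.

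By (28), pairs with a crossing partition contribute $o(1)$. If both partitions are noncrossing, so is their common refinement, which therefore has a block that is an interval. Consecutive positions are distinct, so this block is a singleton. Thus some position $(i_l,j_l)$ occurs exactly once.

Drop the requirement that different blocks receive different indices. This changes the inner sum by $O(n_1^{|\pi_1|}n_2^{|\pi_2|}/m)$. Now fix the indices of all blocks except the two containing $l$. The product takes the form
$$\big(\mathbf 1_\Omega(i_l,j_l)-\rho_s\big)f_1(i_l)f_2(j_l),\qquad |f_1|,|f_2|\le1 .$$
Its sum over $i_l$ and $j_l$ is at most $n\operatorname{disc}(P)$ in absolute value. By (28), the pair contributes $O(\operatorname{disc}(P)+1/m)$. This proves (27). ∎

## References

[1] T. Vu, E. Chunikhina, and R. Raich, "On asymptotic linear convergence rate of iterative hard thresholding for matrix completion," arXiv:2112.14733.

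[2] F. R. K. Chung, R. L. Graham, and R. M. Wilson, "Quasi-random graphs," *Combinatorica*, vol. 9, 1989.

[3] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.

[4] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Related Fields*, vol. 133, 2005.

[5] B. Farrell and R. R. Nadakuditi, "Local spectrum of truncations of Kronecker products of Haar distributed unitary matrices," arXiv:1311.6783.

[6] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci. USA*, vol. 114, 2017.

[7] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[8] E. Heiman, G. Schechtman, and A. Shraibman, "Deterministic algorithms for matrix completion," *Random Structures Algorithms*, vol. 45, 2014.

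[9] S. Bhojanapalli and P. Jain, "Universal matrix completion," in *Proc. ICML*, 2014.

[10] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[11] B. Collins, A. Guionnet, and E. Maurel-Segala, "Asymptotics of unitary and orthogonal matrix integrals," *Adv. Math.*, vol. 222, 2009.

[12] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

[13] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988.

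[16] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

[17] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*. Cambridge Univ. Press, 2006.
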